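# Loss of regularity in Bregman–Moreau envelopes: jointly convex distances on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau envelope has been used since the 1960s to smooth convex functions, and it never increases a Lipschitz constant. Bauschke, Dao, and Lindstrom studied its left and right Bregman variants for twice continuously differentiable Legendre kernels with jointly convex Bregman distance. These envelopes are convex and differentiable in the interior of the domain of the kernel. We determine how far this regularity extends towards the boundary when the domain is bounded. Unless the domain is a polytope, neither envelope of a linear function is Lipschitz continuous, apart from a hyperplane of exceptional slopes. If the boundary has a strictly convex piece and the dimension is at least two, then the left envelope of a nonzero linear function has modulus of continuity no better than $1/\ln(1/\delta)$, and this order is attained. From dimension three on, there are domains on which even uniform continuity fails for every such kernel. We also characterize the kernels in this class that preserve Lipschitz continuity, and those that preserve uniform continuity.

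## 1 Introduction

The underlying space in this paper is the Euclidean space

$$X:=\mathbb R^J,$$

and $\Gamma_0(X)$ is the set of proper lower semicontinuous convex functions on $X$. If $\theta\in\Gamma_0(X)$ is $L$-Lipschitz, then its Moreau envelope [15] is differentiable and again $L$-Lipschitz. Thus smoothness is gained while the bound on the slope is kept.

Now let $f\in\Gamma_0(X)$ be of Legendre type, and suppose that

$$\boxed{\;U:=\operatorname{int}\operatorname{dom}f\ \text{ is bounded, with closure } C.\;}$$

The Bregman distance is $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ for $y\in U$, and it is $+\infty$ for $y\notin U$. For $\gamma>0$, it yields the *left* and *right Bregman–Moreau envelopes*

$$\overleftarrow{\operatorname{env}}^\gamma_\theta(y):=\inf_{x\in X}\Big(\theta(x)+\tfrac1\gamma D_f(x,y)\Big),\qquad
\overrightarrow{\operatorname{env}}^\gamma_\theta(x):=\inf_{y\in X}\Big(\theta(y)+\tfrac1\gamma D_f(x,y)\Big).$$

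We call the kernel $f$ *admissible* if, in addition,

- **A1** $f$ is twice continuously differentiable on $U$;
- **A2** $D_f$ is convex on $U\times U$.

For bounded $U$, this is exactly the setting of Bauschke, Combettes, and Noll [4] and of Bauschke, Dao, and Lindstrom [5] (see Remark 2.3). In that setting both envelopes are convex and differentiable on $U$, and they increase to $\theta$ there as $\gamma\downarrow0$. Further continuity and differentiability properties on $U$, also for nonconvex $\theta$, are given in [11], [13], and [20]. The envelopes have been used as smoothing devices in sampling [12] and in complexity lower bounds [1].

*Our aim is to show that, on most domains, no admissible kernel allows this interior regularity to be strengthened to a Lipschitz estimate on all of $U$, and to measure how much is lost.* The loss already occurs for linear functions $\theta=\langle a,\cdot\rangle$. For every admissible kernel and every $\gamma>0$, we prove the following.

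1. If $C$ is not a polytope and $a$ lies outside a certain hyperplane, then neither envelope is Lipschitz on $U$ (Theorem 3.2).
2. If $J\ge2$, $a\neq0$, and a nonempty relatively open part of the boundary of $C$ consists of extreme points, then the modulus of continuity of the left envelope is at least of order $1/\ln(1/\delta)$ (Theorem 4.2). In particular, this envelope is not Hölder continuous.
3. If the set of extreme points of $C$ is not closed and $a$ lies outside a certain hyperplane, then the left envelope is not uniformly continuous on $U$ (Theorem 4.3).

Positive results match these obstructions. Every polytope carries admissible kernels that preserve Lipschitz continuity, for all $\gamma$ on the left and up to an explicit threshold on the right. Theorem 3.5 identifies all such kernels, and Theorem 4.7 does the same for uniform continuity of left envelopes. Right envelopes always have modulus $O(\delta\ln(1/\delta))$ (Proposition 4.1). Both logarithmic moduli are attained on the Euclidean ball (Example 5.2).

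The closest earlier result that we know is due to Pauwels [17]. He showed that a Legendre function that is continuous on its compact domain satisfies Bregman's condition "$y_k\to x\Rightarrow D_f(x,y_k)\to0$" exactly when the domain is a polytope. That condition does not decide the questions studied here. It holds for every admissible kernel on a polytope, whereas Theorem 3.5 also restricts the kernel. It fails on the ball, where envelopes of Lipschitz functions are still uniformly continuous.

The rescaling and packing step in Theorem 3.2 adapts an idea from Hilbert geometry due to Foertsch and Karlsson [10] and Colbois and Verovic [7]. Our positive result for polytopes rests on a bound of Dikin, Stewart, and Todd [8, 19, 21], which in this context amounts to a theorem of Bernig [6]. Theorem 4.7 is in the spirit of Weis's work [22], which relates the continuity of maximum-entropy inference to an openness condition.

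Section 2 contains estimates valid for all admissible kernels. Lipschitz continuity is treated in Section 3, and weaker moduli of continuity in Section 4. The examples in Section 5 show that the results are sharp and that **A2** cannot be omitted.

## 2 Basic properties

Except in Example 5.4, we suppose that

$$\boxed{\;f\text{ is admissible.}\;}$$

Since $U$ is bounded, $\nabla f\colon U\to X$ is a bijection with inverse $\nabla f^*$ [18, Theorem 26.5]. We write $S:=\nabla^2f$. Closed balls are denoted by $B(x,\rho)$, and the normal cone to $C$ at $p$ by $N_C(p)$. The set of affine functions that are positive on $U$ is denoted by $\mathcal A$.

Let $\Delta$ be the diameter of $C$, and let $d(y)$ be the distance from $y\in C$ to the boundary. We fix a maximizer $\bar y$ of the concave function $d$ and set $r:=d(\bar y)$. Then

$$d\big(y+t(\bar y-y)\big)\ge\max\{d(y),tr\}\qquad(y\in C,\ 0\le t\le1).\tag{1}$$

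The *modulus of continuity* of $g\colon U\to\mathbb R$ is

$$\omega_g(\delta):=\sup\{|g(x)-g(x')| : x,x'\in U,\ \|x-x'\|\le\delta\}.$$

If $g$ is uniformly continuous, we use the same symbol for its continuous extension to $C$. Contracting pairs of points towards $\bar y$ shows that the extension has the same modulus.

**Lemma 2.1.** *Let $g$ be differentiable on $U$ with $\|\nabla g\|\le c(1+|\ln d|)$ for some constant $c$. Then $\omega_g(\delta)=O(\delta\ln(1/\delta))$ as $\delta\downarrow0$.*

*Proof.* Let $\|x-x'\|\le\delta<1$. Integrate $\nabla g$ along the polygonal path with vertices $x$, $x+\delta(\bar y-x)$, $x'+\delta(\bar y-x')$, and $x'$. By (1), the outer segments contribute $O\big(\int_0^\delta(1+|\ln t|)\,dt\big)$. The middle segment has length at most $\delta$, and $d\ge\delta r$ on it. ∎

Item (i) below is an integrated form of the differential criterion for convexity of $D_f(x,\cdot)$ in [3].

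**Proposition 2.2.** *There is a constant $M>0$ such that the following hold.*

(i) *Let $y,y'\in U$ and $0<\lambda<1$. Suppose that $y\in\lambda y'+(1-\lambda)C$ or, equivalently, that $\ell(y)\ge\lambda\ell(y')$ for all $\ell\in\mathcal A$. Then $\lambda S(y)\preceq S(y')$.*

(ii) *For $y\in U$, we have $M^{-1}\mathrm{Id}\preceq S(y)\preceq Md(y)^{-1}\mathrm{Id}$ and $\|\nabla f(y)\|\le M(1+|\ln d(y)|)$.*

(iii) *The function $f$ is finite, continuous, and strongly convex on $C$. We set $\Omega:=\max f(C)-\min f(C)$.*

(iv) *If $y\in U$ and $y\pm h\in C$, then $\langle S(y)h,h\rangle\le4\Omega$, and $D_f(y+th,y)\le8\Omega t^2$ for $|t|\le\frac12$.*

(v) *If $t_k\to+\infty$, $w_k/t_k\to n$, and $\nabla f^*(w_k)\to p$, then $n\in N_C(p)$.*

*Proof.* (i): The two hypotheses are equivalent by separation. For $z,w\in U$, differentiating $t\mapsto\big(f(z+t(w-z))-f(z)\big)/t$ gives

$$f(w)-f(z)-\frac{f(z+\lambda(w-z))-f(z)}{\lambda}=\int_\lambda^1\frac{D_f\big(z,z+t(w-z)\big)}{t^2}\,dt.$$

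The right side is convex in $w$. Hence $\lambda S(\lambda w+(1-\lambda)z)\preceq S(w)$, and this extends to $z\in C$ by continuity.

(ii): For $y,y'\in U$, the point $y+d(y)(y-y')/\Delta$ lies in $C$. Thus (i) yields

$$S(y)\preceq\big(1+\Delta/d(y)\big)S(y').$$

In particular $S(\bar y)$ is nonsingular, since otherwise $f$ would be affine on a segment in $U$. Taking either of the two points to be $\bar y$ gives the bounds on $S$. The gradient bound follows by integrating from $\bar y$ to $y$ and using (1).

(iii): By (ii) and Lemma 2.1, $f$ is strongly convex and uniformly continuous on $U$. Its boundary values are radial limits [18, Theorem 7.5].

(iv): By (i), $S(y+th)\succeq\frac12S(y)$ for $|t|<1$. Therefore

$$2\Omega\ge f(y+h)+f(y-h)-2f(y)=\int_{-1}^1(1-|t|)\langle S(y+th)h,h\rangle\,dt\ge\tfrac12\langle S(y)h,h\rangle.$$

Applying this to $y+th$ and $h/2$ gives $\langle S(y+th)h,h\rangle\le16\Omega$ for $|t|\le\frac12$. Now use Taylor's formula.

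(v): For $x\in C$, convexity gives $\langle w_k,x-\nabla f^*(w_k)\rangle\le\Omega$. Divide by $t_k$ and pass to the limit. ∎

We may therefore set $H(y):=S(y)^{-1}$, so that $\nabla^2f^*=H\circ\nabla f^*$.

**Remark 2.3.** In [5], one also requires that $D_f$ be convex on $X\times X$, and that $D_f(x,\cdot)$ be coercive and strictly convex on $U$ for $x\in U$. Admissible kernels have these properties. The first follows from Proposition 2.2(iii), and the second from the boundedness of $U$. For the third, let $y\ne y'$ in $U$ have midpoint $z$. The function $D_f(\cdot,y)+D_f(\cdot,y')-2D_f(\cdot,z)$ is affine and nonnegative on the open set $U$, and it is positive at $z$. Hence it is positive on $U$.

**Example 2.4 (spectrahedra).** Let $A$ be an affine map from $X$ to the real symmetric matrices of some order. Suppose that $C=\{x:A(x)\succeq0\}$ is bounded and that $A(x)\succ0$ for some $x$. Then $f:=\operatorname{tr}(A\ln A)$ is admissible on $C$.

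Indeed, $Z\mapsto\operatorname{tr}(Z\ln Z)$ is Legendre and is smooth on the positive definite cone [2], and its Bregman distance is jointly convex [14]. The map $A$ is injective because $C$ is bounded, so these properties pass to $f$ by [18, Theorems 23.9 and 26.1].

**Fact 2.5** (see [4, Section 3] and [5, Section 2])**.** *Let $\theta\in\Gamma_0(X)$ satisfy $U\cap\operatorname{dom}\theta\neq\varnothing$, and let $\gamma>0$. Both envelopes are finite, convex, and differentiable on $U$. At each point of $U$, each of the two infima is attained at a unique point, called the proximal point, and this point lies in $U$. For $x,y\in U$, the following hold.*

(i) *The point $x$ is the left proximal point of $y$ if and only if $\nabla f(y)-\nabla f(x)\in\gamma\partial\theta(x)$. In this case, $\gamma\nabla\overleftarrow{\operatorname{env}}^\gamma_\theta(y)=S(y)(y-x)$.*

(ii) *The point $y$ is the right proximal point of $x$ if and only if $S(y)(x-y)\in\gamma\partial\theta(y)$. In this case, $\gamma\nabla\overrightarrow{\operatorname{env}}^\gamma_\theta(x)=\nabla f(x)-\nabla f(y)$.*

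We write $\overleftarrow E_a$ and $\overrightarrow E_a$ for the restrictions to $U$ of the envelopes of $\langle a,\cdot\rangle$ with parameter $1$. The envelopes with parameter $\gamma$ are then $\gamma^{-1}\overleftarrow E_{\gamma a}$ and $\gamma^{-1}\overrightarrow E_{\gamma a}$. For $y\in U$ and $u=\nabla f(y)$, the definition and Fact 2.5(i) give

$$\overleftarrow E_a(y)=f^*(u)-f^*(u-a),\qquad \nabla f^*(u-a)=y-H(y)\nabla\overleftarrow E_a(y).\tag{2}$$

We shall also use the gap

$$G_a(y):=\langle a,y\rangle-\overleftarrow E_a(y)=\sup_{x\in C}\big(\langle a,y-x\rangle-D_f(x,y)\big).\tag{3}$$

By (2), $G_a(y)=\int_0^1\langle a,y-\nabla f^*(u-sa)\rangle\,ds$. The integrand is nonnegative and nondecreasing in $s$, so

$$0\le\tfrac12\big\langle a,y-\nabla f^*(u-\tfrac12a)\big\rangle\le G_a(y)\le\big\langle a,y-\nabla f^*(u-a)\big\rangle.\tag{4}$$

**Lemma 2.6.** *Suppose that $\overleftarrow E_a$ is uniformly continuous. Then the following hold.*

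(i) *$G_a$ vanishes at every exposed point of $C$.*

(ii) *If $p\pm h\in C$ and $\langle a,h\rangle\neq0$, then $G_a(p)>0$.*

*Proof.* (i): Let $n$ expose $v$. By Proposition 2.2(v), both $\nabla f^*(kn)$ and $\nabla f^*(kn-a)$ tend to $v$ as $k\to\infty$. Apply (4).

(ii): Put $y_k:=p+(\bar y-p)/k$ and $h_k:=(1-1/k)h$, so that $y_k\pm h_k\in C$. For $|t|\le\frac12$, (3) and Proposition 2.2(iv) give $G_a(y_k)\ge-t\langle a,h_k\rangle-8\Omega t^2$. Let $k\to\infty$, and choose a small $t$ of suitable sign. ∎

## 3 Lipschitz continuity properties

For $\ell\in\mathcal A$, set $g_\ell:=\ell\circ\nabla f^*$. This function is positive on $X$, and $\nabla g_\ell(u)=H(\nabla f^*(u))\nabla\ell$. We first show that a Lipschitz envelope limits the growth of all these functions in one direction. The proof of (i) uses the device behind Ekeland's variational principle [9].

**Lemma 3.1.** *Let $\ell\in\mathcal A$ and $u\in X$. Then the following hold.*

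(i) *For every $\varepsilon>0$, there is $u'\in B(u,\varepsilon)$ such that*
$$g_\ell(u'-a)\le(1+\Lambda/\varepsilon)\,g_\ell(u)$$
*for all $a$ and $\Lambda$ for which $\overleftarrow E_a$ is $\Lambda$-Lipschitz.*

(ii) *For every $a$, the set $W_a:=\{y\in U:y+H(y)a\in U\}$ is nonempty and open. If $\overrightarrow E_a$ is Lipschitz, then $W_a=U$ and $g_\ell(u-a)\le e\,g_\ell(u)$.*

*Proof.* (i): Let $u'$ minimize the coercive function $g_\ell+\varepsilon^{-1}g_\ell(u)\|\cdot-u\|$. Then

$$\|u'-u\|\le\varepsilon,\qquad g_\ell(u')\le g_\ell(u),\qquad\|\nabla g_\ell(u')\|\le g_\ell(u)/\varepsilon.$$

With $y':=\nabla f^*(u')$, (2) gives $g_\ell(u'-a)=g_\ell(u')-\langle\nabla g_\ell(u'),\nabla\overleftarrow E_a(y')\rangle$. The bound follows.

(ii): Put $T(y):=y+H(y)a$. By Fact 2.5(ii), $y$ is the right proximal point of $x\in U$ exactly when $x=T(y)$. Hence the open set $W_a$ is nonempty, and

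$$\nabla f(T(y))=\nabla f(y)+\nabla\overrightarrow E_a(T(y))\qquad(y\in W_a).$$

Suppose that $\overrightarrow E_a$ is Lipschitz and that $W_a\ni y_k\to y\in U$. Then $\nabla f(T(y_k))$ is bounded, so $T(y)\in U$ by essential smoothness. Thus $W_a$ is also closed in $U$, and $W_a=U$.

The inequality $\ell\circ T>0$ now reads $g_\ell+\langle\nabla g_\ell,a\rangle>0$ on $X$. Hence $\frac{d}{ds}\ln g_\ell(u-sa)<1$, and we integrate over $[0,1]$. ∎

**Theorem 3.2.** *Suppose that $C$ is not a polytope. Then there is a hyperplane $Z$ through the origin with the following property. If $a\notin Z$, $\theta=\langle a,\cdot\rangle$, and $\gamma>0$, then neither $\overleftarrow{\operatorname{env}}^\gamma_\theta$ nor $\overrightarrow{\operatorname{env}}^\gamma_\theta$ is Lipschitz on $U$.*

*Proof.* Assume that no such hyperplane exists. Then there is a basis $a_1,\dots,a_J$ of $X$ such that, for each $j$, at least one of $\overleftarrow E_{a_j}$ and $\overrightarrow E_{a_j}$ is Lipschitz. Choose $\varepsilon,\eta>0$ such that $|\det(b_1,\dots,b_J)|\ge\eta$ whenever $b_j\in B(a_j,\varepsilon)$ for all $j$. By Lemma 3.1, there is $\kappa\ge1$ such that

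$$(\forall j)(\forall\ell\in\mathcal A)(\forall u\in X)\big(\exists\,w\in B(u-a_j,\varepsilon)\big)\qquad g_\ell(w)\le\kappa\,g_\ell(u).\tag{5}$$

Let $v$ be an exposed point of $C$, and let $\ell\in\mathcal A$ have $v$ as its only zero in $C$. Set

$$u_k:=\nabla f\big(v+(2\kappa)^{-k}(\bar y-v)\big).$$

Then $g_\ell(u_k)=(2\kappa)^{-k}\ell(\bar y)$. By (1) and Proposition 2.2(ii), $\limsup\|u_k\|/k\le M\ln(2\kappa)$.

Applying (5) $k$ times, we obtain $w_{k,j}\in B(u_k-ka_j,k\varepsilon)$ with $g_\ell(w_{k,j})\le2^{-k}\ell(\bar y)$. Consequently, $\nabla f^*(u_k)\to v$ and $\nabla f^*(w_{k,j})\to v$. Along a subsequence, $u_k/k\to z_0$ and $w_{k,j}/k\to z_j$ for all $j$, where

$$\|z_0\|\le M\ln(2\kappa)\quad\text{and}\quad z_0-z_j\in B(a_j,\varepsilon).$$

By Proposition 2.2(v), $N_C(v)$ contains $z_0,\dots,z_J$. It therefore contains a simplex of volume at least $\eta/J!$, and this simplex lies in a ball that does not depend on $v$.

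Normal cones at distinct points have disjoint interiors. Hence $C$ has only finitely many exposed points. By Straszewicz's theorem [18, Theorem 18.6], these are dense in the set of extreme points. Thus $C$ is a polytope, which is a contradiction. ∎

When $C$ is a polytope, we write $C=\{x:\ell_1(x)\ge0,\dots,\ell_m(x)\ge0\}$. Here the $\ell_i\in\mathcal A$ are nonconstant, are scaled so that $\ell_i\le1$ on $C$, and have gradients $n_i$. The *entropy*

$$f_0:=\sum_{i=1}^m\ell_i\ln\ell_i$$

is admissible by Example 2.4. Its Hessian is $S_0=\sum_i n_in_i^{\mathsf T}/\ell_i$, with inverse $H_0$. For $y\in U$, put $\|h\|_y:=\max_i|\langle n_i,h\rangle|/\ell_i(y)$.

**Fact 3.3** (see [8, 19, 21])**.** *If a matrix $Q$ has full column rank, then the matrices $WQ(Q^{\mathsf T}WQ)^{-1}$ are bounded as $W$ ranges over the positive definite diagonal matrices.*

Apply this to the matrix $Q$ with rows $n_i^{\mathsf T}$ and to $W=\operatorname{diag}(1/\ell_i(y))$. We obtain a constant $\chi>0$ such that

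$$\chi^{-1}\|h\|_y\le\|S_0(y)h\|\le\chi\|h\|_y\qquad(y\in U,\ h\in X),\tag{6}$$

where the second inequality is just the triangle inequality. The next result says that, up to a constant factor, the entropy has the largest Hessian among admissible kernels.

**Lemma 3.4.** *If $C$ is a polytope, then $S\preceq cS_0$ on $U$ for some $c>0$. In particular, $\det(S_0H)\ge c^{-J}$.*

*Proof.* Let $C$ have $\nu$ vertices, and let $\eta$ be the least positive value that any $\ell_i$ takes at a vertex. Fix $y\in U$, and write it as a convex combination $\sum_v\mu_vv$ of the vertices.

Go through the indices in nondecreasing order of $\ell_i(y)$, and keep $n_i$ whenever it is independent of the vectors already kept. This gives a basis $n_{i_1},\dots,n_{i_J}$. Its dual basis $e_1,\dots,e_J$ comes from a finite set that does not depend on $y$. Fix $j$ and put $\alpha:=\ell_{i_j}(y)\le1$. By construction,

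$$\ell_i(y)<\alpha\quad\Longrightarrow\quad\langle n_i,e_j\rangle=0.\tag{7}$$

Let $b$ be the mean of the vertices in the nonempty set $V:=\{v:\mu_v\ge\alpha/\nu\}$, and let $y':=(y+b)/2\in U$. For all $\ell\in\mathcal A$, we have $\ell(y)\ge(\alpha/\nu)\ell(b)$ and hence $\ell(y)\ge(\alpha/\nu)\ell(y')$. Proposition 2.2(i) gives $S(y)\preceq(\nu/\alpha)S(y')$.

If $\ell_i(y)\ge\alpha$, then $\mu_v\ell_i(v)\ge\alpha/\nu$ for some vertex $v$. This vertex belongs to $V$, so $\ell_i(y')\ge\eta/(2\nu)$. Together with (7), this shows that $y'\pm\varepsilon e_j\in C$ for some $\varepsilon>0$ independent of $y$ and $j$. By Proposition 2.2(iv),

$$\langle S(y)e_j,e_j\rangle\le\frac{4\nu\Omega}{\varepsilon^2\,\ell_{i_j}(y)}.$$

Since $h=\sum_j\langle n_{i_j},h\rangle e_j$ for every $h$, the Cauchy–Schwarz inequality gives the claim with $c=4J\nu\Omega/\varepsilon^2$. ∎

For a polytope $C$, let $\tau\ge0$ and $\beta\le+\infty$ be the best constants in

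$$\tau\|h\|_y\le\|S(y)h\|\le\beta\|h\|_y\qquad(y\in U,\ h\neq0).$$

Substituting $h=H(y)z$ shows that

$$\tau=\inf_{y\in U}\ \min_i\ \frac{\ell_i(y)}{\|H(y)n_i\|}.\tag{8}$$

**Theorem 3.5.** *The following are equivalent.*

(a) *$\overleftarrow E_a$ is Lipschitz for every $a\in X$.*

(b) *$\overrightarrow E_a$ is Lipschitz for every $a$ in a neighbourhood of $0$.*

(c) *$C$ is a polytope and $\tau>0$.*

(d) *$C$ is a polytope and $\nabla f\circ\nabla f_0^*\colon X\to X$ is bi-Lipschitz.*

*In particular, these conditions hold for the entropy of every polytope. Whenever they hold, $\beta$ is finite, and the following are true for all $\gamma,L>0$ and every convex $L$-Lipschitz function $\theta\colon X\to\mathbb R$.*

(i) *$\overleftarrow{\operatorname{env}}^\gamma_\theta$ is Lipschitz on $U$ with constant $\frac\beta\gamma\big(e^{\gamma L/\tau}-1\big)$.*

(ii) *If $\gamma L<\tau$, then $\overrightarrow{\operatorname{env}}^\gamma_\theta$ is Lipschitz on $U$ with constant $-\frac\beta\gamma\ln(1-\gamma L/\tau)$. If $\gamma L>\tau$, then the right envelope of some linear $L$-Lipschitz function is not Lipschitz on $U$.*

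*Proof.* By Theorem 3.2, each of the four conditions implies that $C$ is a polytope, so we assume this. The map in (d) has derivative $SH_0$, and its inverse has derivative $S_0H$. By (6), $SH_0$ is bounded exactly when $\beta<+\infty$, and $S_0H$ is bounded exactly when $\tau>0$.

(c)⇔(d): If $S_0H$ is bounded, then so is its inverse, by Lemma 3.4 and Cramer's rule. The converse is clear.

(b)⇒(c): Suppose that $\overrightarrow E_a$ is Lipschitz whenever $\|a\|\le t$. Lemma 3.1(ii) gives $\ell_i(y)+\langle H(y)n_i,a\rangle>0$ for all such $a$, all $y\in U$, and all $i$. Hence $\tau\ge t$ by (8). This also proves the second sentence of (ii).

(d)⇒(a) and (b): It suffices to prove the two Lipschitz estimates. Put $s:=\gamma L/\tau$.

Let $x$ be the left proximal point of $y$. Then $\|\nabla f(x)-\nabla f(y)\|\le\gamma L$. By (8), each $\ln g_{\ell_i}$ is $\tau^{-1}$-Lipschitz, so $e^{-s}\le\ell_i(x)/\ell_i(y)\le e^s$. Therefore $\|S(y)(x-y)\|\le\beta\|x-y\|_y\le\beta(e^s-1)$, and Fact 2.5(i) gives (i).

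Now let $s<1$, and let $y$ be the right proximal point of $x$. Then $\|S(y)(x-y)\|\le\gamma L$, so $\|x-y\|_y\le s$. It follows that $\ell_i(y+t(x-y))\ge(1-ts)\ell_i(y)$ for $0\le t\le1$. Hence

$$\|\nabla f(x)-\nabla f(y)\|\le\beta\int_0^1\frac{s\,dt}{1-ts}=-\beta\ln(1-s),$$

and Fact 2.5(ii) gives the first sentence of (ii).

(a)⇒(d): For $\Lambda=1,2,\dots$, consider the set of all $a$ for which both $\overleftarrow E_a$ and $\overleftarrow E_{-a}$ are $\Lambda$-Lipschitz. These sets are closed by (2), and they cover $X$. By Baire's theorem, one of them contains a ball $B(a_0,2\rho)$ with $\rho>0$.

Put $\kappa:=1+\Lambda/\rho$. Lemma 3.1(i), with $\varepsilon=\rho$, shows that $g_\ell\le\kappa g_\ell(u)$ on both balls $B(u\pm a_0,\rho)$, for every $u$ and every $\ell\in\mathcal A$.

Fix $y\in U$, and set $u:=\nabla f(y)$ and $Y:=\nabla f^*(B(u-a_0,\rho))$. If $w\in B(u-a_0,\rho)$, then $u\in B(w+a_0,\rho)$. Consequently,

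$$\kappa^{-1}\ell(y)\le\ell(x)\le\kappa\,\ell(y)\qquad(x\in Y,\ \ell\in\mathcal A).$$

For $x\in Y$, this yields $\|x-y\|_y\le\kappa$ and, by Proposition 2.2(i), $\kappa^{-1}H(y)\preceq H(x)\preceq\kappa H(y)$. Let $K:=S_0(y)(Y-y)$. By (6) and a change of variables,

$$K\subseteq B(0,\chi\kappa),\qquad \kappa^{-J}\le\frac{\operatorname{vol}K}{\det\big(S_0(y)H(y)\big)\operatorname{vol}B(0,\rho)}\le\kappa^J.$$

Thus $\det(S_0H)$ is bounded above. By Lemma 3.4, $\operatorname{vol}K$ is bounded away from $0$, uniformly in $y$.

On the other hand, (2) gives $S(y)H_0(y)K=S(y)(Y-y)\subseteq B(0,\Lambda)$. Hence $K$ lies in a slab of width $2\Lambda/\|S(y)H_0(y)\|$, as well as in $B(0,\chi\kappa)$. The lower bound on $\operatorname{vol}K$ forces $SH_0$ to be bounded. Since $\det(SH_0)$ is bounded away from $0$, the inverse $S_0H$ is bounded too. ∎

One might try to avoid Theorem 3.2 by approximating $C$ with polytopes. For a fixed ratio $\Omega/r$, however, the threshold $\tau$ then tends to zero.

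**Proposition 3.6.** *Let $J\ge2$, and let $C$ be a polytope with $\nu$ vertices. Then*

$$\tau\le c_J\,\frac{\Omega}{r}\,\nu^{-1/(J-1)},$$

*where $c_J$ depends only on $J$.*

*Proof.* Assume that $\tau>0$. For a vertex $v$, put $y_t:=v+t(\bar y-v)$ and $\phi(t):=f(y_t)$. By Proposition 2.2(i), $t\phi''(t)$ is nondecreasing on $\left]0,1\right]$. Let $\sigma$ be its limit at $0$, so that $-\phi'(t)=(\sigma+o(1))\ln(1/t)$ as $t\downarrow0$. The function $\phi(t)-\sigma t\ln t$ is convex on $[0,1]$. Comparing its value at $1/e$ with its values at the endpoints gives $\sigma\le e\Omega$.

Since $\langle\nabla f(y_t),x-y_t\rangle\le\Omega$ for all $x\in B(\bar y,r)$, we have

$$r\|\nabla f(y_t)\|\le\Omega-(1-t)\phi'(t).$$

Thus, with $u_k:=\nabla f(y_{\exp(-k)})$, the sequence $u_k/k$ has a cluster point $z$ with $\|z\|\le e\Omega/r$.

Let $\ell$ be the sum of those $\ell_i$ that vanish at $v$. Then $v$ is the only zero of $\ell$ in $C$, and $\ln g_\ell$ is $\tau^{-1}$-Lipschitz. For $\|b\|<\tau$, we get

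$$g_\ell(u_k+kb)\le e^{k\|b\|/\tau-k}\,\ell(\bar y)\to0.$$

Proposition 2.2(v) now gives $B(z,\tau)\subseteq N_C(v)$. Hence each of the $\nu$ normal cones contains a cap of the unit sphere with angular radius at least $r\tau/(e\Omega)$. These caps do not overlap, and comparing areas finishes the proof. ∎

## 4 Uniform continuity properties

The two envelopes behave very differently once Lipschitz continuity is lost. The right envelope never loses more than a logarithmic factor.

**Proposition 4.1.** *Let $\theta\in\Gamma_0(X)$ satisfy $U\cap\operatorname{dom}\theta\ne\varnothing$, and let $\gamma>0$. Then $\overrightarrow{\operatorname{env}}^\gamma_\theta$ has modulus of continuity $O(\delta\ln(1/\delta))$ on $U$.*

*Proof.* The function $g:=\gamma\overrightarrow{\operatorname{env}}^\gamma_\theta$ is convex on $U$. So is $f-g$, being a supremum of affine functions. For $x\in U$ and $z\in B(\bar y,r/2)$, it follows that

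$$0\le\langle\nabla g(x)-\nabla g(z),x-z\rangle\le\langle\nabla f(x)-\nabla f(z),x-z\rangle.$$

Hence $|\langle\nabla g(x),x-z\rangle|\le c(1+\|\nabla f(x)\|)$, with $c$ independent of $x$ and $z$. Using two antipodal points $z$, we obtain $r\|\nabla g(x)\|\le2c(1+\|\nabla f(x)\|)$. Apply Proposition 2.2(ii) and Lemma 2.1. ∎

**Theorem 4.2.** *Let $J\ge2$, and suppose that a nonempty relatively open subset $\Sigma$ of the boundary of $C$ consists of extreme points. Let $\theta$ be linear and nonzero, let $\gamma>0$, and let $\omega$ be the modulus of continuity of $\overleftarrow{\operatorname{env}}^\gamma_\theta$ on $U$. Then*

$$\liminf_{\delta\downarrow0}\ \omega(\delta)\ln(1/\delta)>0.$$

*Proof.* It suffices to treat $\overleftarrow E_a$ with $a\neq0$, and we may assume that this function is uniformly continuous. A supporting hyperplane at a point of $\Sigma$ meets $C$ only at that point, since $\Sigma$ contains no segment. Hence the points of $\Sigma$ are exposed, and $G_a=0$ on $\Sigma$ by Lemma 2.6(i).

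The boundary points whose normal cone is a ray are dense in the boundary, because they include every boundary point nearest to a point of $U$. At most two points of $\Sigma$ have a nonzero normal parallel to $a$. Since $J\geq2$, we may choose $p\in\Sigma$ with $N_C(p)=\mathbb R_+n$ and $n\notin\mathbb Ra$.

By compactness, there is $\eta>0$ such that, for $0\le s\le\eta$, every maximizer of $\langle n+sa,\cdot\rangle$ over $C$ lies in $\Sigma$. The maximizer is then unique, and we call it $p(s)$. Since $n+\eta a\notin N_C(p)$, we have

$$\langle n+\eta a,p(\eta)-p\rangle>0\ge\langle n,p(\eta)-p\rangle.$$

Thus $c_0:=\langle a,p(\eta)-p\rangle>0$.

For $k\ge1$ and $0\le j\le k$, set

$$y_{k,j}:=\nabla f^*\Big(\frac{k}{2\eta}\,n+\frac j2\,a\Big).$$

The lower bounds in (4) telescope. Together with Proposition 2.2(v), they give

$$\sum_{j=1}^kG_a(y_{k,j})\ge\tfrac12\langle a,y_{k,k}-y_{k,0}\rangle\to\tfrac12c_0\qquad\text{as }k\to\infty.$$

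So for every large $k$, one of these points, say $y_k$, satisfies $G_a(y_k)\ge c_0/(4k)$.

On the other hand, $\|\nabla f(y_k)\|\ge k\operatorname{dist}(n,\mathbb Ra)/(2\eta)$. By Proposition 2.2(ii), there is $c_1>0$ such that $d(y_k)\le e^{-c_1k}$ for large $k$. By Proposition 2.2(v), every cluster point of $(y_k)$ is of the form $p(s)$ and therefore lies in $\Sigma$. Hence, for large $k$, a boundary point nearest to $y_k$ lies in $\Sigma$, where $G_a$ vanishes. We conclude that

$$\omega(e^{-c_1k})\ge\frac{c_0}{4k}-\|a\|e^{-c_1k}$$

for all large $k$. Since $\omega$ is nondecreasing, the lower limit in the statement is at least $c_0c_1/4$. ∎

**Theorem 4.3.** *Suppose that the set of extreme points of $C$ is not closed. Let $p$ be a limit of extreme points that is not extreme, and let $h\neq0$ satisfy $p\pm h\in C$. If $\langle a,h\rangle\ne0$, $\theta=\langle a,\cdot\rangle$, and $\gamma>0$, then $\overleftarrow{\operatorname{env}}^\gamma_\theta$ is not uniformly continuous on $U$.*

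*Proof.* By Straszewicz's theorem, $p$ is a limit of exposed points. If $\overleftarrow E_{\gamma a}$ were uniformly continuous, Lemma 2.6 would give both $G_{\gamma a}(p)=0$ and $G_{\gamma a}(p)>0$. ∎

The exact criterion for uniform continuity involves one condition on the domain and one on the kernel.

**Definition 4.4.** The set $C$ is *stable* if the midpoint map $C\times C\to C$ is open. The kernel $f$ is *steep on chords* if, whenever $p,x\in C$ and the directional derivative $f'(p;x-p)$ is finite, we have $p-\varepsilon(x-p)\in C$ for some $\varepsilon>0$.

Essential smoothness gives steepness on the chords that meet $U$. The definition also requires it on chords that lie in the boundary. For $p\in C$, let $F_p$ be the unique face of $C$ that contains $p$ in its relative interior.

**Fact 4.5** (Papadopoulou [16])**.** *A compact convex set $C\subseteq X$ is stable if and only if $\{p\in C:\dim F_p\le j\}$ is closed for every $j$.*

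For $x,p\in C$, define

$$\overline D(x,p):=f(x)-f(p)-f'(p;x-p)\in[0,+\infty].$$

This agrees with $D_f(x,p)$ when $p\in U$. Writing $f'$ as an infimum of difference quotients shows that $\overline D$ is a supremum of continuous functions. Hence it is lower semicontinuous on $C\times C$.

**Lemma 4.6.** *Let $0<\lambda<1$, and let $y_k=\lambda x_k+(1-\lambda)z_k\in U$ with $x_k,z_k\in C$. If $x_k\to x$ and $y_k\to p$, then $D_f(x_k,y_k)\to\overline D(x,p)$.*

*Proof.* Put $h_k:=\lambda(x_k-y_k)$ and $h:=\lambda(x-p)$. Then $y_k\pm h_k\in C$, so $|\langle\nabla f(y_k),h_k\rangle|\le\Omega$. By Proposition 2.2(iii) and (iv), every cluster point $\xi$ of $\langle\nabla f(y_k),h_k\rangle$ satisfies

$$0\le f(p+th)-f(p)-t\xi\le8\Omega t^2\qquad(|t|\le\tfrac12).$$

Thus $\xi=f'(p;h)$, and the claim follows. ∎

**Theorem 4.7.** *The following are equivalent.*

(a) *$\overleftarrow E_a$ is uniformly continuous for every $a\in X$.*

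(b) *$\overleftarrow{\operatorname{env}}^\gamma_\theta$ is uniformly continuous on $U$ for every $\gamma>0$ and every $\theta\in\Gamma_0(X)$ whose restriction to $C$ is finite and continuous.*

(c) *$C$ is stable and $f$ is steep on chords.*

*Proof.* (b)⇒(a): This is clear.

(a)⇒(c): For a nonempty face $F$ of $C$, let $\psi_F(u)$ be the maximum of $\langle u,\cdot\rangle-f$ over $F$. The maximizer $\pi_F(u)$ is unique by Proposition 2.2(iii). We claim that

$$\overleftarrow E_a(\pi_F(u))=\psi_F(u)-\psi_F(u-a)\qquad(a,u\in X).\tag{9}$$

For $F=C$, this is (2). Suppose that (9) holds for $F$. Let $F'$ be the set of maximizers of $\langle n,\cdot\rangle$ over $F$, and let $\sigma$ be the maximal value. As $t\to+\infty$, compactness and the continuity of $f$ give

$$\pi_F(u+tn)\to\pi_{F'}(u),\qquad\psi_F(u+tn)-t\sigma\to\psi_{F'}(u).$$

Hence (9) holds for $F'$. Every nonempty face is reached from $C$ by finitely many such steps, which proves the claim.

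Let $p\in C$. Since $f|_{F_p}$ is subdifferentiable at $p$, we have $p=\pi_{F_p}(u)$ for some $u$. If $a\perp F_p-F_p$, then (9) gives $G_a(p)=0$. Combining this with Lemma 2.6(ii), we obtain

$$\{a\in X:G_a(p)=0\}=(F_p-F_p)^\perp.\tag{10}$$

By (3), $|G_a-G_b|\le\Delta\|a-b\|$, so $G_a(p)$ is jointly continuous in $(a,p)$. Let $p_k\to p$ with $\dim F_{p_k}\le j$. Choose $J-j$ orthonormal vectors in each $(F_{p_k}-F_{p_k})^\perp$, and pass to a convergent subsequence. By (10), the limit vectors lie in $(F_p-F_p)^\perp$, so $\dim F_p\le j$. Fact 4.5 shows that $C$ is stable.

Next, suppose that $p,x\in C$ and that $f'(p;x-p)$ is finite. For $0<s<1$, put $p_s:=p+s(x-p)$. Convexity of $f$ along the segment gives

$$\overline D(x,p_s)\le c:=\Omega+|f'(p;x-p)|.$$

Apply Lemma 4.6 with $\lambda=s$, $x_k=x+(\bar y-x)/k$, and $z_k=p+(\bar y-p)/k$. With (3), this yields $G_a(p_s)\ge\langle a,p_s-x\rangle-c$. Letting $s\downarrow0$ and using (10), we find that $\langle a,p-x\rangle\le c$ for all $a\in(F_p-F_p)^\perp$. Hence $x-p$ is parallel to $F_p$, and $p-\varepsilon(x-p)\in C$ for small $\varepsilon>0$.

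(c)⇒(b): Define

$$\varphi(p):=\inf_{x\in C}\big(\theta(x)+\gamma^{-1}\overline D(x,p)\big)\qquad(p\in C).$$

This function is finite and lower semicontinuous, and it agrees with the left envelope on $U$. Since $C$ is compact, it suffices to show that $\limsup\varphi(y_k)\le\varphi(p)$ whenever $U\ni y_k\to p$.

Let $x\in C$ satisfy $\overline D(x,p)<+\infty$. By steepness, $p=2^{-j}x+(1-2^{-j})z$ for some $j\ge1$ and $z\in C$. The points $p_i:=2^{i-j}x+(1-2^{i-j})z$ satisfy $p_0=p$, $p_j=x$, and $p_{i-1}=(p_i+z)/2$. Applying the openness of the midpoint map $j$ times, we can write

$$y_k=2^{-j}x_k+(1-2^{-j})z_k,\qquad x_k,z_k\in C,\quad x_k\to x.$$

Lemma 4.6 gives $\limsup\varphi(y_k)\le\theta(x)+\gamma^{-1}\overline D(x,p)$. Now take the infimum over $x$. ∎

## 5 Examples and sharpness

**Example 5.1 (Fermi–Dirac entropy).** Let $C=[0,1]$ and $f(x)=x\ln x+(1-x)\ln(1-x)$. Then $H(y)=y(1-y)$, $\tau=1$, and $\beta=2$. For $\theta=|\cdot-\frac12|$, Theorem 3.5 shows that the left envelope is always Lipschitz, and that the right envelope is Lipschitz when $\gamma<1$.

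The threshold is visible in the formulas of [5, Example 4.1]. For $1<\gamma<2$, the right proximal point of $x$ tends to $(\gamma-1)/\gamma$ as $x\downarrow0$. By Fact 2.5(ii), the slope of the right envelope then tends to $-\infty$.

**Example 5.2 (both logarithmic moduli are attained).** Let $J\ge2$, let $C=B(0,1)$, and let

$$f(y)=\tfrac12(1+\|y\|)\ln(1+\|y\|)+\tfrac12(1-\|y\|)\ln(1-\|y\|).$$

This kernel is admissible by Example 2.4, because the matrix $\begin{pmatrix}1&y^{\mathsf T}\\y&\mathrm{Id}\end{pmatrix}$ has eigenvalues $1\pm\|y\|,1,\dots,1$. We have $f^*(u)=\ln\cosh\|u\|$, whose Hessian has eigenvalues $\cosh^{-2}\|u\|$ and $\tanh\|u\|/\|u\|$. Hence

$$\|\nabla^2f^*(u)\|\le\frac1{\|u\|},\qquad\|\nabla f(y)\|=\operatorname{artanh}\|y\|\ge\tfrac12\ln\frac1{d(y)}.$$

(i) *Left envelope.* Let $\theta$ be convex and $L$-Lipschitz, where $L>0$. Let $x$ be the left proximal point of $y$, and put $u:=\nabla f(y)$. If $\|u\|\ge2\gamma L$, then $\|x-y\|\le2\gamma L/\|u\|$, and so

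$$0\le\theta(y)-\overleftarrow{\operatorname{env}}^\gamma_\theta(y)\le\theta(y)-\theta(x)\le\frac{4\gamma L^2}{\ln(1/d(y))}.\tag{11}$$

Moreover, the gradient of the envelope is $O(1/d)$ by Fact 2.5(i) and Proposition 2.2(ii).

Consider two points at distance at most $\delta$, where $\delta$ is small. If $d\ge\sqrt\delta$ at both, then their envelope values differ by $O(\sqrt\delta)$. Otherwise $d\le2\sqrt\delta$ at both, and (11) applies. Thus the modulus of continuity is $O(1/\ln(1/\delta))$, and Theorem 4.2 is sharp.

(ii) *Right envelope.* Let $a\ne0$. For nonzero $y\in U$ orthogonal to $a$, we have

$$\|y+H(y)a\|^2=\|y\|^2\Big(1+\frac{\|a\|^2}{\operatorname{artanh}^2\|y\|}\Big),$$

which exceeds $1$ when $\|y\|$ is close to $1$. So the set $W_a$ of Lemma 3.1 is a nonempty proper open subset of $U$.

Choose $y_k\in W_a$ converging to some $y\in U\setminus W_a$. The points $x_k:=y_k+H(y_k)a$ tend to a unit vector $x$, and $y_k$ is the right proximal point of $x_k$. Hence

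$$\overrightarrow E_a(x_k)-\overrightarrow E_a\big((1-\delta)x_k\big)\ge D_f(x_k,y_k)-D_f\big((1-\delta)x_k,y_k\big).$$

As $k\to\infty$, the right side tends to

$$f(x)-f((1-\delta)x)-\delta\langle\nabla f(y),x\rangle=\tfrac12\delta\ln(1/\delta)+O(\delta).$$

Thus Proposition 4.1 is sharp, even for linear functions.

**Example 5.3 (no uniform continuity for any admissible kernel).** Let $C\subseteq\mathbb R^3$ be defined by the two matrix inequalities

$$\begin{pmatrix}\xi_1&\xi_2\\ \xi_2&2\pm2\xi_3-\xi_1\end{pmatrix}\succeq0.$$

By Example 2.4, $C$ carries an admissible kernel. This set is the familiar convex hull of the points $(0,0,\pm1)$ and the circle $\{(\xi_1-1)^2+\xi_2^2=1,\ \xi_3=0\}$. All points of the circle are exposed except the origin, which is the midpoint of $(0,0,\pm1)$.

By Theorem 4.3, for every admissible kernel on $C$ and every $\gamma>0$, the left envelope of $x\mapsto\xi_3$ has no continuous extension from $U$ to $C$.

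**Example 5.4 (A2 cannot be omitted).** Let $J\ge2$, and let $f(y)=-\ln(1-\|y\|^2)$ on the open unit ball. This Legendre function satisfies **A1**, and

$$H(y)=\frac{1-\|y\|^2}{2}\Big(\mathrm{Id}-\frac{2yy^{\mathsf T}}{1+\|y\|^2}\Big)$$

is Lipschitz on $U$. The maps $P_s(y):=\nabla f^*(\nabla f(y)-sa)$ form the flow of the vector field $-H(\cdot)a$. By Gronwall's inequality, they are Lipschitz, uniformly for $0\le s\le1$.

The first formula in (2) remains valid and gives $\overleftarrow E_a=\int_0^1\langle a,P_s(\cdot)\rangle\,ds$. Hence $\overleftarrow E_a$ is Lipschitz for every $a$, and the conclusions of Theorems 3.2 and 4.2 fail for this kernel.

We close with two questions left open here. We do not know whether the exponent in Proposition 3.6 is optimal. Also, our arguments use the compactness of $C$, and the form that Theorems 3.5 and 4.7 take on unbounded domains remains to be determined.
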